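# A Uniqueness Theorem for Constrained Least-Squares Datums on Nearly Perfect Planes, Spheres, and Cylinders

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper addresses the question of which fitting criterion should define a datum. No objective function is assumed. In the small-displacement model of coordinate metrology, a datum rule is any assignment of a surface to every nondegenerate weighted set of input points. Five requirements are imposed: contact from outside the material, invariance under motions and under magnification of the form error, continuity, consistency when scans are pooled, and indifference to non-contacting points of zero weight.

It is shown that for planes, spheres, and cylinders the rules meeting these requirements are exactly the constrained $L_p$ fits with $1<p<\infty$. Constrained least-squares is the only one of them that amplifies errors in non-contacting points by a bounded factor. For circles, the requirements still force two contact points, but they admit other rules. Finally, for planes, spheres, and cylinders in exact geometry, with stability required uniformly as the form error tends to zero, the possible exponents are precisely $1<p\le 2$.

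## 1. Introduction

A datum is an ideal surface that stands in for an imperfect feature of a manufactured part. When the feature is known only through measured points, a standard must say how that surface is computed, and every tolerance referring to the datum depends on the choice. The candidates have included maximum inscribed and minimum circumscribed fits, minimum-zone fits, shifted least-squares, and constrained $L_1$ and $L_2$ fits.

Shakarji and Srinivasan made the case for constrained least-squares by comparing it with its rivals [2-4]. They proved that it contacts at least two input points on circles, cylinders, and spheres, and sometimes only two [1]. They later studied planes [5] and algorithms [6]. This work shows that the criterion performs well. It leaves open whether some criterion not yet proposed would serve equally well.

This paper considers all possible rules at once, whether or not they arise from optimization. In the small-displacement model, it proves that five operational requirements and a bound on error amplification leave exactly one rule for planes, spheres, and cylinders, namely constrained least-squares. The two-contact configurations of [1] drive the proof. A sphere or cylinder held at two points can still move in at least two independent ways, and consistency between these motions determines the rule. A circle held at two points can move in only one way, and for circles the characterization fails.

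Section 2 describes the model, and Section 3 states the requirements and summarizes the results. Section 4 reviews related characterizations. The main theorems are proved in Section 5 and carried over to exact geometry in Section 6. Section 7 concludes the paper.

## 2. Fitting Planes, Circles, Spheres, and Cylinders

Form errors are usually very small compared with the size of a feature. The small-displacement model [7] therefore describes a fitted surface by its first-order normal displacement $\ell(x)$ from a nominal surface $X$. These displacements form the vector space $V$ of Table 1.

**Table 1.** Nominal surfaces and their displacements.

| Feature | Points of $X$ | Basis of $V$ | $m=\dim V$ |
|---|---|---|---|
| Plane | $(x_1,x_2)$ | $1,x_1,x_2$ | 3 |
| Circle | $(\cos\theta,\sin\theta)$ | $1,\cos\theta,\sin\theta$ | 3 |
| Sphere | unit vectors $(x_1,x_2,x_3)$ | $1,x_1,x_2,x_3$ | 4 |
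| Cylinder | $(\cos\theta,\sin\theta,t)$ | $1,\cos\theta,\sin\theta,t\cos\theta,t\sin\theta$ | 5 |

Let $G$ be the group of motions and reflections of $X$ onto itself. Let $v(x)\in V^*$ be the evaluation $\ell\mapsto\ell(x)$. A subset of $X$ is called *independent*, *spanning*, or a *basis* if its vectors $v(x)$ are. Every nonempty open subset of $X$ is spanning. The zero set of $\ell$ is written $Z(\ell)$.

A *scan* $S$ is a finite list of input points $(x_i,f_i)$ with weights $w_i\ge0$, such that the positions $x_i\in X$ of positive weight are spanning. The *height* $f_i$ is measured along the normal, into the material. Order is ignored, and coincident points may be merged by adding their weights. A weight represents an area or a multiplicity, so weight zero is the limiting case of one point among very many. A scan need not cover the whole feature.

The *clearance* of a point from the surface $\ell$ is $e_i=f_i-\ell(x_i)$. The surface is *feasible* if all $e_i\ge0$, and it *contacts* the points with $e_i=0$. For $1<p<\infty$, the constrained fit $\mathrm{CL}_p$ is the unique solution of

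$$\min_{\ell\in V}\ \sum_i w_ie_i^{\,p}\quad\text{subject to } e_i\ge0\ \ \forall i. \tag{1}$$

By convexity, a feasible surface solves Eq. (1) if and only if

$$\sum_i w_ie_i^{\,p-1}v(x_i)\in\operatorname{cone}\{v(x_j):e_j=0\}. \tag{2}$$

Inscribing and circumscribing fits differ only in the direction of the normal, so both are covered.

## 3. Requirements for a Datum Rule

A *datum rule* assigns a surface $D(S)\in V$ to every scan $S$. It is called *admissible* if it meets the following requirements.

- **R1 (Contact).** The datum is feasible and contacts at least one input point.
- **R2 (Invariance).** Adding $\ell\in V$ to the heights adds $\ell$ to the datum. Moving the scan by an element of $G$ moves the datum with it. Magnifying all heights by $\rho>0$ multiplies the datum by $\rho$.
- **R3 (Stability).** For each number of points, the datum is continuous in the positions, heights, and weights.
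- **R4 (Pooling).** If two scans have the same datum, the combined scan has that datum too.
- **R5 (Pinholes).** Inserting or deleting a point of zero weight and positive clearance does not change the datum.

Every $\mathrm{CL}_p$ is admissible. R1, R2, R4, and R5 can be read from Eq. (2). For R3, let $S_n\to S$. The fits of $S_n$ are bounded. If $\ell$ is feasible for $S$ and $\eta>0$, then $\ell-\eta$ is feasible for $S_n$ when $n$ is large. So every limit of the fits solves Eq. (1) for $S$.

Two further requirements concern errors at points that do not contact the datum. Either one will suffice.

- **N1 (Bounded amplification).** There is a constant $L$ with the following property. Suppose two scans differ by at most $\delta$, and only in the heights of points that are contacts in neither scan. Then the weighted root-mean-square difference of their datums over the scan is at most $L\delta$.
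- **N2 (No bias).** A point of weight $w$ and clearance $e$ can be replaced, without changing the datum, by two points at the same position with weights $w/2$ and clearances $e\pm d$, where $0<d<e$.

Table 2 summarizes the outcome. The unstarred entries are familiar properties of these fits.

**Table 2.** Datum rules for spheres and cylinders in the small-displacement model.

| Rule | A requirement that it violates |
|---|---|
| Maximum inscribed, minimum circumscribed, constrained $L_1$ | R3 |
| Constrained minimum-zone | R5 |
| Shifted least-squares | R4* |
| $\mathrm{CL}_p$ with $p\ne2$ | both N1 and N2* |
| Every rule that is not a $\mathrm{CL}_p$ | one of R1-R5* |
| $\mathrm{CL}_2$ | none |

\* follows from Theorems 1-3 of this paper.

## 4. Earlier Characterizations of Fitting Criteria

Deriving a criterion from requirements has a long history. Gauss obtained least-squares from a postulate about the arithmetic mean [8], and N2 is a relative of that postulate. Csiszár characterized least-squares among rules that select a solution from every consistent system of linear equations [9]. R4 is the consistency axiom that Young used to characterize scoring rules in voting [10].

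For a single real parameter, R4 is known as convexity of level sets. Under regularity assumptions it yields an estimating equation through a separating hyperplane [11, 12]. That idea is borrowed in Lemma 2 below.

These results do not cover datums. A datum has several parameters, and its family of surfaces is fixed. It is also held by contact points that keep their full influence as their weights tend to zero. The treatment of contacts below starts from the pinched examples and co-chordal families of [1].

## 5. Characterization of the Constrained Least-squares Fitting

Section 5.1 extracts an equilibrium equation from any admissible rule along a symmetric one-parameter family of surfaces. Section 5.2 deduces that two contacts are necessary on curved features. Section 5.3 determines the rule when the contacts are fewest, and Section 5.4 determines it in general. Section 5.5 selects the exponent, and Section 5.6 treats circles.

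Let $D$ be admissible. Scaling all weights by a common factor does not change the datum. This follows from R4 for integer factors, hence for rational ones, and then from R3.

A *load* $\mu$ is a scan with positive heights, and its points are called *atoms*. Loads are added by pooling. For a function $\psi(x,e)$, write $\psi(\mu)=\sum w_i\psi(x_i,e_i)$. Write $\mu^\ell$ for $\mu$ with $\ell$ added to its heights.

A *burr* is a point of height zero and weight zero. For finite $A\subset X$, let $[\mu,A]$ be the scan consisting of $\mu$ and burrs at $A$, and put

$$K(A)=\{\mu: D[\mu,A]=0\}.$$

By R4, $K(A)$ is a convex cone and $K(A)+K(A')\subset K(A\cup A')$. By R1, $K(\emptyset)$ is empty.

Two operations are used repeatedly.

- *Recentering.* If the datum $\ell$ of $[\mu,A]$ contacts no atom, then R2 and R5 give $\mu^{-\ell}\in K(A')$, where $A'$ is the set of contacted burrs.
- *Small perturbation.* The atoms and weights of a load are changed slightly, and a fixed number of atoms of small weight may be added near fixed locations of positive clearance. By R5 and R3, the datum changes only slightly.

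**Lemma 1:**

(a) $K(P)$ is nonempty if $P$ is a single point of the plane, or an antipodal pair of the circle, of the sphere, or of a cross-section of the cylinder.

(b) For every nonempty open $O\subset X$, there are $A\subset O$ and $\mu\in K(A)$ with all atoms positioned in $O$.

(c) If $\mu\in K(A)$ and $A_n\to A$ pointwise, then for large $n$ there are $A_n'\subset A_n$ and $\mu_n\in K(A'_n)$ with $\mu_n\to\mu$.

**Proof:** For (a), take a load invariant under the half-turn about $P$ (plane), the map $x\mapsto-x$ (circle and sphere), or the half-turn about the axis (cylinder). The datum is constant by R2 and zero by R1.

For (b), take a finite spanning set in $O$. At each of its positions place a burr and an atom of height 1. No atom can be a contact, so recentering applies. For (c), recenter $[\mu,A_n]$. ■

### 5.1 One-parameter families

Say that a finite subgroup $H\subset G$ *isolates* a nonconstant $\ell\in V$ if the $H$-invariant members of $V$ are exactly $\operatorname{span}\{1,\ell\}$. The following groups will be used.

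- On the plane, $H$ is generated by the reflection in a line perpendicular to $Z(\ell)$.
- For $\ell=x\cdot\omega-h$, it is generated by the reflection in the axis $\omega$ (circle) or the half-turn about it (sphere).
- For $\ell=\cos(\theta-\phi)-h$ on the cylinder, it is generated by $\theta\mapsto2\phi-\theta$ and any one reflection $t\mapsto2t_0-t$.
- For $\ell=\beta(t-t_0)\cos(\theta-\phi)-h$ with $\beta\neq0$, it is generated by $\theta\mapsto2\phi-\theta$ and $(\theta,t)\mapsto(\theta+\pi,2t_0-t)$.

**Lemma 2:** Let $H$ isolate $\ell$, and let $K(A)$ be nonempty for some $A\subset Z(\ell)$. Then $\ell$ takes both signs. Moreover, there is a function $\psi(x,e)=e^qk(x)$, with $q>0$ and $k$ continuous, $H$-invariant, and not identically zero, such that:

(i) $k\ell\ge0$ on $X$, and $k=0$ on $Z(\ell)$;

(ii) $\psi$ vanishes on $K(A')$ for every finite $A'\subset Z(\ell)$;

(iii) $k$ is invariant under every reflection in $G$ that preserves $\ell$ and commutes with $H$.

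**Proof:** By pooling images under $H$, assume that $A$ and some $\mu\in K(A)$ are $H$-invariant. Choose $c>0$ so that $e>3c|\ell(x)|$ at all atoms of $\mu$, and put

$$\Lambda=\{(x,e):e>2c|\ell(x)|\}.$$

Let $\Omega$ be the set of $H$-invariant loads $\nu$ with atoms in $\Lambda$ for which $D[\nu,A]=F(\nu)\ell$ with $|F(\nu)|<2c$. It contains $\mu$ and $\mu_\pm=\mu^{\pm c\ell}$, with $F(\mu)=0$ and $F(\mu_\pm)=\pm c$.

The set $\Omega$ also contains all invariant small perturbations of its members within $\Lambda$. Indeed, the perturbed datum is $H$-invariant and must contact a burr, so it is a multiple of $\ell$.

*Step 1: Convexity.* Join two members of $\Omega$ by a segment, listing the atoms of both throughout, as R5 permits. Along the segment the datum has the form $\alpha+F\ell$, and R1 determines $\alpha$ from $F$. So $F$ is continuous and, by R4, its level sets are intervals. Such a function is monotone. Hence $|F|<2c$ throughout, and R1 gives $\alpha=0$. Thus $\Omega$ is a convex cone, and $F$ is monotone on its segments.

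*Step 2: Separation.* Fix a finite invariant set $Y\subset\Lambda$ containing the atoms of $\mu_\pm$. Regard the members of $\Omega$ supported in $Y$ as vectors of orbit weights. Among them, $\{F<0\}$ and $\{F\ge0\}$ are disjoint convex cones with interior points. So there is a linear functional $\psi$, taking both signs, that is nonpositive on the first and nonnegative on the second.

If $F(\nu)<0$, a small step toward a load with $\psi>0$ keeps $F<0$. Therefore

$$F(\nu)<0\iff\psi(\nu)<0. \tag{3}$$

This determines $\psi$ up to a positive factor, which is fixed by $\psi(\mu_-)=-1$. The functionals for different $Y$ then agree. They define an invariant function $\psi(z)=\psi(\delta_z)$ on $\Lambda$, where $\delta_z$ is the average of the $H$-images of a unit atom at $z$.

If $F(\nu)>0$, then $F(\nu+s\mu_-)>0$ for small $s>0$. Hence $\psi(\nu)\ge s>0$.

*Step 3: Form of $\psi$.* The load $\nu_0=\mu_++\psi(\mu_+)\mu_-$ has $\psi(\nu_0)=0$. Given $z\in\Lambda$ and $\gamma>\psi(z)$, the load $\nu_0+s(\delta_z+\gamma\mu_-)$ lies in $\Omega$ for small $s>0$. It has $F<0$ by Eq. (3), and this persists when $z$ moves slightly. So $\psi<\gamma$ near $z$, and $\psi$ is upper semicontinuous.

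For $1\le\rho<2$, magnification by $\rho$ maps the convex set $\{\nu\in\Omega:\rho|F(\nu)|<2c\}$ into $\Omega$ and preserves the sign of $F$. This set contains $\mu_\pm$, so uniqueness of the separating functional gives

$$\psi(x,\rho e)=\chi(\rho)\psi(x,e),\qquad \chi(\rho)>0.$$

Iteration extends this to all $\rho\ge1$. The function $\chi$ is multiplicative. It is bounded above near 1, by upper semicontinuity at a point where $\psi>0$. Hence $\chi(\rho)=\rho^q$ for some real $q$, and $\psi=e^qk(x)$. This formula extends $\psi$ to all $e>0$.

If $F(\nu)=0$, then $\psi(\nu^{-s\ell})<0$ for small $s>0$. Letting $s\to0$ and using Eq. (3) gives $\psi(\nu)=0$. So $F$ and $\psi$ have the same sign everywhere on $\Omega$. The semicontinuity argument now also works with the inequalities reversed, so $k$ is continuous.

*Step 4: Signs.* The next claim is that

$$\sigma\in K(A')\ \text{ and }\ \ell>0\text{ on }A'\quad\Longrightarrow\quad\psi(\sigma)\ge0. \tag{4}$$

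After symmetrizing and magnifying, $\sigma$ and $A'$ are invariant and the atoms lie in $\Lambda$. Suppose $\psi(\sigma)<0$. For small $s>0$, the scan $[\mu+s\sigma,A]$ then has datum $F\ell$ with $F<0$. Burrs at $A'$ have positive clearance from this datum, so inserting them does not change it. But R4 gives $D[\mu+s\sigma,A\cup A']=0$, a contradiction. The same argument proves Eq. (4) with both inequalities reversed.

Lemma 1(b) and continuity now give $k\ell\ge0$. Since $k$ takes both signs and $Z(\ell)$ has no interior, $\ell$ takes both signs. Also, summing over the atoms of $\mu$,

$$0<\psi(\mu_+)-\psi(\mu)=\sum w\,k\,\big((e+c\ell)^q-e^q\big),$$

which forces $q>0$.

For the spaces in Table 1, when $\ell$ takes both signs, it takes both signs arbitrarily near each of its zeros. This completes (i). Moving $A'\subset Z(\ell)$ slightly to either side, and applying Lemma 1(c) and Eq. (4), gives (ii).

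Finally, let $g$ be a reflection as in (iii). The function $\psi\circ g$ is $H$-invariant. By (ii), it vanishes on the members of $\Omega$ where $\psi$ vanishes, so it is a multiple of $\psi$. The factor is positive by (i), and its square is 1. ■

### 5.2 Two points of contact

Does the two-contact property of [1] depend on having an objective function? It does not.

**Theorem 1:** For circles, spheres, and cylinders, every admissible rule contacts every scan at two or more distinct positions. For every such rule, there is a nonempty open set of scans with exactly two contacts.

**Proof:** For $a\in X$, take $\ell=1-x\cdot a$, or $\ell=1-\cos(\theta-\theta_a)$ on the cylinder. This function vanishes at $a$ and is never negative. By Lemma 2, $K(\{a\})$ is empty.

Suppose a scan has datum $0$ and a single contact, at $a$. Replace that point by a burr together with a slightly higher point carrying its weight. By R3, the new datum contacts only this burr. Subtracting the new datum gives a member of $K(\{a\})$, which is impossible.

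For the second assertion, take a symmetric scan from Lemma 1(a). In all nearby scans, only the two perturbed burrs can be contacts. ■

### 5.3 Cases with the fewest points of contact

In this subsection and the next, $X$ is the plane, the sphere, or the cylinder. A *minimal set* $P$ is a single point of the plane, or a pair of distinct points of the sphere or cylinder. It is *regular* unless it is a pair on the same or opposite generators of the cylinder. Put $V_P=\{\ell\in V:\ell=0\text{ on }P\}$.

No proper subset $P'$ of $P$ has $K(P')$ nonempty. Two consequences follow. By recentering, $D[\nu,P]\in V_P$ for every small perturbation $\nu$ of a member of $K(P)$. By Lemma 1(c), nonemptiness of $K(P)$ is an open condition on $P$.

Let $W(P)$ be the space of continuous functions $\psi(x,e)$ that vanish on $K(P)$.

**Lemma 3:** If $K(P)$ is nonempty, then $\dim W(P)\le\dim V_P$. The bound is 2 for planes and spheres, and 3 for cylinders.

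**Proof:** Let $r=\dim V_P$, and suppose $\psi_0,\dots,\psi_r\in W(P)$ are independent. Choose atoms $z_0,\dots,z_r$ with $\det[\psi_i(z_j)]\ne0$. Add them with small weights to a member of $K(P)$, and recenter. This gives $\mu\in K(P)$ containing $r+1$ atoms whose determinant is still nonzero.

Let $\mu_y$ be $\mu$ with the weights of these atoms changed by $y$, where $y$ ranges over a small sphere about the origin of $\mathbb R^{r+1}$. The Borsuk-Ulam theorem states that a continuous map from such a sphere to $\mathbb R^r$ takes equal values at some antipodal pair [13]. So $D[\mu_y,P]=D[\mu_{-y},P]$ for some $y\ne0$.

By R4, this common value is $D[2\mu,P]=0$. Hence $\psi_i(\mu_y)=\psi_i(\mu)=0$ for all $i$, contradicting the nonzero determinant. ■

Lemma 2 supplies many functions in $W(P)$, while Lemma 3 leaves little room for them. Together they determine these functions.

**Lemma 4:** There is a single $q>0$ such that $W(P)=e^qV_P$ for every regular $P$ with $K(P)$ nonempty.

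**Proof:** An elementary fact is used in each case. If the rotated copies of a continuous function span a finite-dimensional space, that space contains each of its Fourier harmonics. A nonzero harmonic of positive order accounts for two dimensions.

*Planes.* By R2, it suffices to take $P=\{0\}$. Apply Lemma 2 to $\ell=x_1$, with the reflection $x_2\mapsto-x_2$. All rotated copies of $\psi$ lie in $W(P)$, and the first harmonic is nonzero by (i). So $k=\alpha(r)\cos\theta$ in polar coordinates, and $W(P)$ is spanned by $e^q\alpha\cos\theta$ and $e^q\alpha\sin\theta$.

Let $g$ be any reflection $x_2\mapsto\tau-x_2$. Then $\psi\circ g$ lies in $W(P)$ by (ii) and vanishes on $Z(\ell)$. So it is a multiple of $\psi$, and the factor is 1 as before. Thus $k$ depends on $x_1$ alone. Together with $k=\alpha(r)\cos\theta$, this makes $k$ a multiple of $x_1$.

*Spheres.* For $\ell=x\cdot\omega-h$ with $|\omega|=1$, property (iii) gives $k=b(x\cdot\omega)$.

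First let $P$ be antipodal, with $\omega\perp P$ and $h=0$. The copies of $\psi$ rotated about $P$ lie in $W(P)$. On the equator, $b(\cos\theta)$ has a nonzero first harmonic and therefore no other. So $b$ is linear. By R2, there is one $q$ for which $e^q\,x\cdot n$ has property (ii) for every great circle $x\cdot n=0$. This settles antipodal pairs.

Now let $P$ be any other pair with $K(P)$ nonempty, lying on the great circle $x\cdot n=0$. Choose $\ell=x\cdot\omega-h\in V_P$ with $\omega$ neither parallel nor perpendicular to $n$. Its function $\psi=e^{q'}b(x\cdot\omega)$ vanishes on $Z(\ell)$, so it is independent of $e^q\,x\cdot n$. These two functions span $W(P)$.

The mirror image of $\psi$ in the great circle also lies in $W(P)$. Let $\omega'$ be the mirror image of $\omega$, so that $\omega-\omega'$ is parallel to $n$. With $u=x\cdot\omega$ and $u'=x\cdot\omega'$, there are constants $c_1,c_2$ such that

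$$e^{q'}\big(b(u')-c_1b(u)\big)=c_2e^q(u-u').$$

The pairs $(u,u')$ fill a solid ellipse whose projection on each axis is $[-1,1]$. Varying $u'$ with $u$ fixed shows that $b$ is locally affine, hence affine. Since $b(h)=0$ and $b\not\equiv0$, it is a nonzero multiple of $u-h$. The displayed equation then forces $q'=q$, as required.

*Cylinders.* Start with the antipodal pair $P_0$ at $\theta=\pm\pi/2$, $t=0$, and with $\ell=t\cos\theta$. All rotated copies of $\ell$ vanish on $P_0$, so all rotated copies of $\psi$ lie in $W(P_0)$. The function $k$ is even in $\theta$ and has a nonzero first harmonic. Lemma 3 gives $k=b(t)\cos\theta+b_0(t)$, and $b_0=0$ by (i). The function $b$ is odd by $H$-invariance, and $tb(t)\ge0$.

The space $W(P_0)$ contains $e^qb(t)\sin\theta$ and every $e^qb(t-t_0)\cos\theta$. So the translates of $b$ span a space $T$ of dimension at most 2. A continuous function whose translates span a space of finite dimension solves a linear differential equation of that order with constant coefficients [14]. Being odd, $b$ is a multiple of $t$, $\sinh\gamma t$, or $\sin\gamma t$. The sign condition excludes the last. Put

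$$U=\{b_1(t)\cos\theta+b_2(t)\sin\theta:\ b_1,b_2\in T\}.$$

Now let $P=\{(\theta_1,t_1),(\theta_2,t_2)\}$ be regular, with $K(P)$ nonempty. By (ii) and R2, the space $W(P)$ contains the independent functions

$$e^qb(t-t_1)\sin(\theta-\theta_2),\qquad e^qb(t-t_2)\sin(\theta-\theta_1). \tag{5}$$

No nonzero member of $U$ vanishes on both generators through $P$. So the members of $W(P)$ that vanish on both form a space of dimension at most 1.

Apply Lemma 2 to the function $\cos(\theta-\phi)-h$ that vanishes on these generators. Each choice of reflection $t\mapsto2t_0-t$ gives a nonzero member of that one-dimensional space, invariant under the chosen reflection. This member is therefore independent of $t$. Write it as $e^{q'}g(\theta)$. Together with the functions in Eq. (5), it spans $W(P)$.

Next choose $\ell=(\alpha+\beta t)\cos(\theta-\phi)-1\in V_P$ with $\beta\ne0$. If $t_1=t_2$, this is possible with $\phi$ bisecting $\theta_1$ and $\theta_2$. Otherwise take any $\phi$ for which the two numbers $\cos(\theta_i-\phi)$ are distinct and nonzero. Rotate so that $\phi=0$. The function supplied by Lemma 2 has the form

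$$\psi=c_0\,e^{q'}g(\theta)+e^q\big(b_1(t)\cos\theta+b_2(t)\sin\theta\big),\qquad b_1,b_2\in T.$$

It is even in $\theta$ and vanishes on $Z(\ell)$. Writing $g_+$ and $g_-$ for the even and odd parts of $g$,

$$c_0e^{q'}g_-(\theta)=-e^qb_2(t)\sin\theta\quad\text{on }X, \tag{6}$$

$$c_0e^{q'}g_+(\theta)=-e^q\,\frac{b_1(t)}{\alpha+\beta t}\quad\text{on }Z(\ell). \tag{7}$$

The curve $Z(\ell)$ meets all but two generators, so $b_1=0$ would give $\psi=0$. Hence $b_1$ is a nonzero analytic function, and Eq. (7) gives $c_0\ne0$ and $q'=q$.

Since $g$ is bounded, Eq. (7) also shows that $b_1$ grows at most linearly as $t\to\pm\infty$. This excludes $\sinh\gamma t$. So $T=\operatorname{span}\{1,t\}$ and $U\subset V$.

On $Z(\ell)$, $1/(\alpha+\beta t)=\cos\theta$. Equations (6) and (7) now put $g$ in $\operatorname{span}\{1,\cos\theta,\sin\theta\}$. Thus the three functions spanning $W(P)$ lie in $e^qV$ and vanish on $P$. ■

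With this $q$, define the resultant of a load by

$$\Phi(\mu)=\sum_i w_ie_i^{\,q}\,v(x_i).$$

**Lemma 5:** For every regular $P$,

$$K(P)=\{\mu:\Phi(\mu)\in\operatorname{span}v(P)\}.$$

Moreover, $K(P)$ contains a load with resultant $\sum_{a\in P}v(a)$ whose atoms include those of any prescribed load.

**Proof:** No nonzero member of $V_P$ is nonnegative on $X$. So $\sum_{a\in P}v(a)$ is interior to the cone generated by $v(X)$. It is therefore the resultant of a small multiple of any prescribed load together with suitable atoms of height 1. Only the first assertion remains.

Suppose first that $K(P)$ is nonempty. Lemma 4 gives the inclusion from left to right. For the converse, join a member of $K(P)$ by a segment to any load with resultant in $\operatorname{span}v(P)$. The part of the segment lying in $K(P)$ is closed by R3.

That part is also open. A nearby load $\nu$ on the segment has a small datum $\ell\in V_P$, with $\nu^{-\ell}\in K(P)$. Both $\Phi(\nu)$ and $\Phi(\nu^{-\ell})$ annihilate $\ell$, so

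$$\sum w\,\ell\,\big(e^q-(e-\ell)^q\big)=0.$$

Every term is nonnegative and the atoms are spanning, so $\ell=0$. Hence the whole segment lies in $K(P)$.

It remains to show that $K(P)$ is always nonempty. The regular minimal sets form a connected space; on the cylinder, order each pair so that $0<\theta_2-\theta_1<\pi$ modulo $2\pi$. Those with $K(P)$ nonempty form an open subset. This subset is nonempty, because it contains all regular sets near those of Lemma 1(a).

The subset is also closed. Let its members $P_n$ tend to a regular $P$, and take $\mu$ with $\Phi(\mu)=\sum_Pv(a)$. Small changes of weight give loads $\mu_n\to\mu$ with resultants $\sum_{P_n}v(a)$. Then $\mu_n\in K(P_n)$, and R3 gives $\mu\in K(P)$. ■

### 5.4 More points of contact

Can a rule behave differently when there are more contacts? Pooling prevents it.

**Lemma 6:** Let $A$ be independent, with all its minimal subsets regular. If $\mu\in K(A)$, then $\Phi(\mu)\in\operatorname{cone}v(A)$.

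**Proof:** Suppose not. Then some $\ell\in V$ has $\ell\le0$ on $A$ and $\Phi(\mu)(\ell)>0$. After subtracting a small constant, $\ell<0$ on $A$. Extend $A$ within $\{\ell<0\}$ to a basis $E$ whose minimal subsets are regular.

In the expansion $\Phi(\mu)=\sum_{a\in E}\lambda_av(a)$, some coefficient $\lambda_{a_0}$ must be negative. Let $B=E\setminus\{a_0\}$. Let $d\in V$ vanish on $B$, with $d(a_0)=1$.

For each minimal $P\subset B$, take from Lemma 5 a load $\mu_P\in K(P)$ containing the atoms of $\mu$. Put $\nu=\sum_P\mu_P$. By R4,

$$D[\nu+s\mu,\ B\cup A]=0\quad\text{for all }s>0. \tag{8}$$

The function $c\mapsto\Phi\big((\nu+s\mu)^{-cd}\big)(d)$ is strictly decreasing near $c=0$, also when $s=0$. Its value at $c=0$ is $s\lambda_{a_0}$. For small $s>0$, it therefore has a root $c_s<0$, and $c_s\to0$ as $s\to0$. The load $\nu_s=(\nu+s\mu)^{-c_sd}$ has its resultant in $\operatorname{span}v(B)$.

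Write $\nu_s=\sum_P\mu_{P,s}$ by shifting each $\mu_P$ and absorbing the shifted $s\mu$ into one of them. Since the spaces $\operatorname{span}v(P)$ add up to $\operatorname{span}v(B)$, one can also write

$$\Phi(\nu_s)=\sum_Py_{P,s},\qquad y_{P,s}\in\operatorname{span}v(P),\qquad y_{P,s}\to\Phi(\mu_P).$$

The errors $y_{P,s}-\Phi(\mu_{P,s})$ tend to zero and sum to zero. All the loads $\mu_{P,s}$ share $m$ atoms positioned at a basis, with weights bounded away from zero. Remove each error by the unique adjustment of these $m$ weights. The adjustments sum to zero, and the weights stay positive for small $s$.

By Lemma 5, the adjusted loads lie in the sets $K(P)$. So their sum $\nu_s$ lies in $K(B)$, which means that $D[\nu+s\mu,B]=c_sd$. A burr at $a_0$ has clearance $-c_s>0$ and can be inserted without effect. This contradicts Eq. (8). ■

**Theorem 2:** For planes, spheres, and cylinders, a datum rule is admissible if and only if it equals $\mathrm{CL}_p$ for some $1<p<\infty$.

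**Proof:** Section 3 showed that $\mathrm{CL}_p$ is admissible. Conversely, let $D$ be admissible and put $p=q+1$.

Given a scan, perturb its positions so that they are distinct and all minimal subsets are regular. Perturb its heights so that no member of $V$ interpolates them on a dependent subset. Then give these points weight zero, and place the original weights on new points slightly higher than them. Scans of this kind approach the given scan.

In such a scan, the datum contacts only points of zero weight, at an independent set $A$. Subtracting the datum and deleting the other points of zero weight gives a load in $K(A)$. Lemma 6 is then exactly Eq. (2). So $D=\mathrm{CL}_p$ on these scans, and on all scans by continuity. ■

### 5.5 The exponent two

Let $\Gamma$ be the group of sign changes of the Cartesian coordinates of $X$. Let $\Gamma_1$ be its subgroup fixing $x_1$; this subgroup isolates $\ell=x_1$. Let $P_0$ consist of the two points with $x_2=\pm1$ and all other coordinates zero. Let $x^*\in X$ have $x_1=1/2$ and no zero coordinate. The orbit $\Gamma x^*$ is spanning. Weight placed on an orbit is always shared equally.

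**Theorem 3:** For planes, spheres, and cylinders, $\mathrm{CL}_2$ is the only admissible rule satisfying N1. It is also the only admissible rule satisfying N2.

**Proof:** For $p=2$, Eq. (2) is linear in the clearances, which gives N2. In N1, the constraints at the altered points are slack and can be dropped. The two datums are then weighted orthogonal projections of the two height vectors onto one closed convex set. Such a projection does not increase distances, so N1 holds with $L=1$.

By Theorem 2, it remains to consider $\mathrm{CL}_p$ with $p\ne2$. Place burrs at $P_0$, and total weight 1 at height 1 on $\Gamma x^*$. Place total weight 1 on a second $\Gamma$-orbit with $|x_1|=\eta$, at the height $h$ given by $h^{p-2}=\eta^{-2}$. The datum is zero by symmetry.

Splitting one point at $x^*$ as in N2 changes the left side of Eq. (2) by a nonzero multiple of $v(x^*)$. This vector is not in $\operatorname{span}v(P_0)$, so N2 fails.

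Now instead add $\delta\operatorname{sign}(x_1)$ to the heights on the second orbit. For small $\delta$, the datum is $cx_1$, where

$$\sum w\,x_1(f-cx_1)^{p-1}=0.$$

Differentiating at $\delta=0$ gives

$$\frac{dc}{d\delta}=\frac{h^{p-2}\eta}{1/4+h^{p-2}\eta^2}=\frac4{5\eta}.$$

The root-mean-square of $x_1$ over the scan is at least $1/\sqrt8$. Letting $\eta\to0$ shows that N1 fails. ■

### 5.6 The exceptional case of circles

**Theorem 4:** For circles, there is an admissible rule that satisfies N2 and differs from every $\mathrm{CL}_p$.

**Proof:** Define the datum as the feasible $\ell$ for which

$$\sum_i w_ie_i\,d(x_i)^3\le0\quad\text{for every }d\in V\text{ with }d\le0\text{ at all contacts}. \tag{9}$$

Equivalently, the inequality holds for $d=\ell'-\ell$ whenever $\ell'$ is feasible. If $\ell$ and $\ell'$ both qualify, adding their inequalities gives $\sum w(\ell'-\ell)^4\le0$. So the datum is unique.

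For existence, consider a feasible circle with at least two contact positions. Call an arc between consecutive contacts a *gap*. For each gap $I$, choose $d_I\in V$ positive exactly on $I$.

Any $d$ allowed in Eq. (9) is nonpositive outside some gap $I$. As an affine function, $d$ is then nonpositive on the part of the unit disk where $d_I\le0$. Lagrange duality gives $\lambda\ge0$ with $d\le\lambda d_I$ on the disk, so $d^3\le\lambda^3d_I^3$. It therefore suffices to check Eq. (9) for the functions $d_I$.

Start at a vertex of the feasible polyhedron. If a gap $I$ fails, move along the co-chordal family $\ell+sd_I$ with $s>0$. The sum $\sum w(e-sd_I)d_I^3$ decreases linearly. Stop when it reaches zero or a new contact occurs. In the first case, both arcs between the ends of $I$ pass, so Eq. (9) holds. In the second, the arc complementary to $I$ passes, so any failing gap lies strictly inside $I$. The scan is finite, so the process terminates.

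R1, R2, R4, R5, and N2 can be read from Eq. (9). Testing with the constant $\ell'=\min f_i$ gives $\sum wd^4\le\sum w|f-\ell'||d|^3$, so the datum is locally bounded. R3 then follows as in Section 3.

Finally, take burrs at $\theta=\pm\pi/2$ and unit atoms of height 1 at $\theta=0,\pm2\pi/3$. Every $\mathrm{CL}_p$ is zero by Eq. (2). But zero violates Eq. (9), since $\sum\cos^3\theta_i=3/4$. ■

The exception disappears when circles are treated as sections of cylinders. Suppose the datum of a circular scan is defined by applying an admissible cylinder rule to two copies of it at $t=\pm1$. By Theorem 2 and reflection symmetry, the result is the $\mathrm{CL}_p$ circle.

## 6. Extension to Exact Geometry

Does the characterization survive when true distances are used? It does, and the nonlinearity removes all exponents above two.

Let $X$ be the plane, sphere, or cylinder, with unit normal $n(x)$ pointing into the material. Parametrize nearby surfaces as $X_\ell$, using the coefficients of $\ell$ as the changes of radius or offset, of center, and of slope. The signed distance from $x+fn(x)$ to $X_\ell$, for $|f|<1$, has derivative $-v(x)$ at $\ell=0$. So Eq. (2) is also the exact first-order optimality condition at $X$. For a scan $S$, let $\varepsilon S$ denote the weighted cloud of points $x_i+\varepsilon f_in(x_i)$.

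Several cylinders can pass through the same points, so an exact rule is described by the surfaces it *accepts*. It is specified by a set $\mathcal K$ of scans with heights in $[0,1)$ and least height 0. A surface is accepted for a cloud if a similarity carrying the surface to $X$ carries the cloud to that of a member of $\mathcal K$. For planes, only isometries preserving the material side are used. The requirements become the following.

- **E1.** $\mathcal K$ is preserved by $G$, by multiplying heights by $\rho\in(0,1]$, by pooling, and by inserting or deleting points of zero weight with height in $(0,1)$.
- **E2.** Fix a compact set of scans with a given number of points, and any sufficiently large $M$. For all small $\varepsilon$, each cloud $\varepsilon S$ has exactly one accepted surface $X_{\varepsilon\ell}$ with $|\ell|\le M$. The resulting maps $D_\varepsilon(S)=\ell$ are equicontinuous.

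E2 says that errors small relative to the form error move the datum by an amount small relative to the form error.

**Theorem 5:** Let an exact rule for planes, spheres, or cylinders satisfy E1 and E2. Then there is $p\in(1,2]$ such that every accepted surface satisfies the first-order condition for constrained $L_p$ fitting with true distances. For $S$ in a compact set and small $\varepsilon$, the surface in E2 is the unique minimizer of that problem in a neighborhood of $X$ independent of $\varepsilon$.

Every $p\in(1,2]$ occurs. If $\mathcal K$ is also preserved by the splitting in N2, then $p=2$.

**Proof:** *Step 1: Reduction to Theorem 2.* By the Arzelà-Ascoli theorem and a diagonal argument, $D_\varepsilon$ converges locally uniformly along some sequence $\varepsilon\to0$ to a continuous rule $D$. By E1, $D$ vanishes on the set $\mathcal K^*$ of all magnified members of $\mathcal K$.

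For bounded $\ell$ and $\ell'$, a similarity within $O(\varepsilon)$ of the identity carries $X_{\varepsilon\ell}$ to $X$. It carries $X_{\varepsilon\ell'}$ to $X_{\varepsilon(\ell'-\ell+O(\varepsilon))}$. It carries $\varepsilon S$ to $\varepsilon S'$, where $S'=S-\ell+O(\varepsilon)$ has the same weights. Hence $D(S-\ell)=D(S)-\ell$.

Taking $\ell=D_\varepsilon(S)$ shows that every scan with $D(S)=0$ is a limit of members of $\mathcal K^*$ with the same weights. So $D$ inherits R1, R2, R4, and R5, and also N2 if that is assumed. By Theorem 2, $D=\mathrm{CL}_p$ for some $p>1$. Thus every member of $\mathcal K$ satisfies Eq. (2). Under N2, Theorem 3 gives $p=2$.

*Step 2: Exclusion of $p>2$.* Suppose $p>2$. With the notation of Section 5.5, form a scan from:

- burrs at $P_0$, and total weight 1 at height 1 on $P_0$;
- total weight 1 at a small height $\tau$ on $\Gamma x^*$;
- total weight $s\in[0,1]$ at height 1 on $\Gamma_1x^*$.

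By symmetry and uniqueness, $D_\varepsilon=a+cx_1$. At $\tau=0$, every weighted point shares its position with a contact of the zero surface, so $D=0$ by Eq. (2). Hence $a$ and $c$ are uniformly small when $\tau>0$ is small and $\varepsilon$ is small along the chosen sequence. In particular, the points of height 1 are not contacts.

The accepted surface must contact the burrs. Contact with $\Gamma x^*$ on both sides would force $c=0$ and $a=\tau$, which is infeasible. Contact on one side alone, without the burrs, would turn the first-order condition into $s/(2+2s)=\pm1/2+o(1)$, which is false.

So the surface belongs to the one-parameter family through $P_0$. Its feasible members near $X$ form an interval $|c|\le c_\tau$, where $c_\tau>0$ tends to zero with $\tau$. Along this family, the objective divided by $\varepsilon^p$ has the form

$$J_s(c)=J_0(c)+sQ(c),\qquad J_0'=o(1),\qquad Q'=-p/2+o(1),$$

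as $\varepsilon,\tau\to0$, and $J_0$ is even.

The accepted parameter $c(s)$ is continuous by E2, and $c(0)=0$ by symmetry. The first-order condition requires $J_s'(c(s))\ge0$ whenever $c(s)<c_\tau$. Hence $c(1)=c_\tau$.

Now fix $\varepsilon$ and consider a point at distance $\varepsilon$ directly behind a burr. As the normal at the burr turns through an angle $\varphi$, the distance of this point from a surface of radius $r$ is

$$\varepsilon-\frac{r\varepsilon}{2(r\pm\varepsilon)}\varphi^2+O(\varphi^4).$$

For planes it is $\varepsilon\cos\varphi$. Since $d\varphi/dc\ne0$, these points contribute a fixed negative amount to $J_0''(0)$. The points of height $\tau$ contribute $O(\tau^{p-2})$.

For small $\tau$, therefore, $J_0''(0)<0$. Then $J_s'(c)<0$ for all $s$ and all sufficiently small $c>0$. The continuous function $c(s)$ cannot take these values, yet it runs from $0$ to $c_\tau$. This contradiction proves $p\le2$.

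*Step 3: Minimality and existence.* Let $1<p\le2$. Let $g_i(\ell)$ be the signed distance from the $i$th point of $\varepsilon S$ to $X_{\varepsilon\ell}$, divided by $\varepsilon$. Then $g_i(0)=f_i$ and $\nabla g_i(0)=-v(x_i)$, and $\nabla^2g_i=O(\varepsilon)$ on a ball $|\varepsilon\ell|\le r_0$. For small $r_0$, the spanning condition gives $\kappa>0$ such that, on this ball,

$$\sum_i w_i\big(g_i(\ell')-g_i(\ell)\big)^2\ge\kappa|\ell'-\ell|^2. \tag{10}$$

All constants are uniform over the compact set of scans.

Put $J=\sum w_ig_i^p$. Comparison with the feasible constant $\min f_i$, using Eq. (10), bounds the constrained minimizers of $J$ on the ball independently of $\varepsilon$. They are thus interior to the ball. They satisfy the first-order condition, because subtracting a constant from $\ell$ relaxes every constraint strictly.

Let $\ell$ satisfy the first-order condition with multipliers $\lambda_i\ge0$, and let $\ell'$ be feasible, with $|\ell|,|\ell'|\le M$. The multipliers are bounded, since $\sum\lambda_i=p\sum w_ig_i(\ell)^{p-1}$. For $p\le2$, the function $e^p$ is strongly convex on bounded intervals of $e\ge0$. So, for some constants $\kappa',C>0$,

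$$
\begin{aligned}
J(\ell')-J(\ell)&\ge\sum_i\big(pw_ig_i(\ell)^{p-1}-\lambda_i\big)\big(g_i(\ell')-g_i(\ell)\big)+\kappa'|\ell'-\ell|^2\\
&\ge(\kappa'-C\varepsilon)|\ell'-\ell|^2.
\end{aligned}
$$

The last step holds because the first-order condition cancels the linear part of the sum. For small $\varepsilon$, there is consequently just one first-order point with $|\ell|\le M$, and it is the unique minimizer on the ball.

By uniqueness and the argument of Section 3, this minimizer is jointly continuous in $(\varepsilon,S)$, including at $\varepsilon=0$. That gives equicontinuity. The set $\mathcal K$ defined by Eq. (2) therefore satisfies E2, and it clearly satisfies E1. ■

## 7. Summary and Concluding Remarks

This paper derived the constrained least-squares datum from requirements that mention no objective function. In the small-displacement model, R1-R5 force a constrained $L_p$ fit on planes, spheres, and cylinders, and either N1 or N2 forces $p=2$. Any competing definition for these features must give up one of the requirements. In exact geometry, under E1 and E2, least-squares has the largest possible exponent. The minimum of two contact points found in [1] holds for every admissible rule on circles, spheres, and cylinders, and no such rule can guarantee three.

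The results have definite limits. The rule must be defined on partial scans and on points of zero weight. Invariance under magnification cannot be dropped, since minimizing $\sum w_i(e_i+e_i^2)$ meets the rest of R1-R5. Theorem 5 asserts minimality only for nearly perfect features and among nearby surfaces.

Several questions remain open. The admissible rules for circles have not been classified. Cones, tori, and patterns of features lack the transitive symmetry used in Lemma 4. Secondary and tertiary datums have fewer free parameters, and Theorem 4 suggests that their rules may need to be tied to those of primary datums before uniqueness can hold.
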